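\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\C}{\mathbb C}
\newcommand{\R}{\mathbb R}
\newcommand{\im}{\operatorname{Im}}
\newcommand{\av}[1]{\left\langle #1\right\rangle}
\newcommand{\bx}{\mathbf x}
\newcommand{\by}{\mathbf y}
\renewcommand{\thesection}{\Roman{section}}
\renewcommand{\thesubsection}{\Alph{subsection}}

\title{A Classification of the Random Real Spectra\\ that Obey the Graded Toda Lattice Equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
The graded Toda lattice equation of Splittorff and Verbaarschot expresses a mixed fermion--boson derivative of a supersymmetric partition function through a product of two factors. One is independent of the boson mass and the other of the fermion mass. We classify the non-deterministic real spectra for which such a factorization exists. We assume that ratios of spectral determinants have locally bounded moments and that the factorization holds with any number of spectator fermion--boson pairs. Nothing is assumed about the two factors or about an underlying matrix model. Up to a deterministic factor, the spectral determinant is then that of a $\beta=2$ determinantal process, composed with a meromorphic function. Unless the process has a bounded number of points, this function is linear or quadratic, as in the unitary and chiral unitary classes. The processes are parametrized by two independent Nevanlinna functions. The fermionic one fixes the correlation functions divided by the densities, and the bosonic one then fixes the density. The only translation invariant solutions are the sine process and the periodically repeated circular unitary ensembles.
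\end{abstract}

\section{Introduction}

An identity between partition functions can be read in two directions. When the model is given, the identity is a tool for computing its correlation functions. When the identity is given, one can ask which models satisfy it. Here we take the second direction for the graded Toda lattice equation.

This equation arose from the replica trick, which was long regarded as unreliable outside perturbation theory \cite{VZ}. Kanzieper \cite{K} and Splittorff and Verbaarschot \cite{SV1} obtained exact results by taking the replica limit of integrable equations. The answers had an unexpected form. For instance, the quenched susceptibility of the chiral unitary ensemble (chUE) is the product of a fermionic and a bosonic partition function. In \cite{SV} this was traced to Toda lattice equations for the partition functions with $N_f$ fermions and $N_b$ bosons. For a nondegenerate fermion mass $m$ and a nondegenerate boson mass $m'$, and with $\delta_m=m\partial_m$, one of them reads
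\begin{equation}\label{SVeq}
\delta_m\delta_{m'}\log Z_{N_f,-N_b}=-4m^2m'^2\,
\frac{Z_{N_f+1,-N_b+1}\;Z_{N_f-1,-N_b-1}}{Z_{N_f,-N_b}^2}.
\end{equation}
The first partition function in the numerator does not contain $m'$, and the second does not contain $m$. In \cite{SV} the equation was checked for small numbers of flavors and conjectured in general. The checks start from explicit Bessel determinants, so they leave two questions open. Which spectra have such a factorization? And what information does the bosonic factor carry that the fermionic one does not?

Much is known in the direct direction. In every $\beta=2$ orthogonal polynomial ensemble, averaged ratios of characteristic polynomials obey a determinant formula \cite{FS,BDS,BS}. Borodin, Olshanski and Strahov \cite{BOS} used this formula to derive determinantal correlations in several models. Bufetov and Lazag \cite{BL} extended it to a class of infinite determinantal processes with integrable kernels and conjectured a converse. These two papers are the closest to ours. Limits of Christoffel--Darboux kernels have been described by de Branges spaces and Weyl functions \cite{L,ELS}, and determinantal processes with de Branges kernels were studied in \cite{BSh}. The freedom to choose a Nevanlinna function at fixed reproducing kernel is classical in the moment problem and in de Branges theory \cite{Ak,dB}. The alternative circular ensemble shows that products of characteristic polynomials need not determine local statistics \cite{RV}. A characterization of random matrix statistics by a different hierarchy, the loop equations, is due to Bourgade and Huang \cite{BH}.

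In this paper we keep only the shape of (\ref{SVeq}), and replace the two factors in the numerator by arbitrary functions. We assume neither a determinant formula nor determinantal correlations. The key observation is that factorization, together with the cancellation of fermions against bosons of equal mass, forces the determinant formula of \cite{FS} in a coordinate selected by the spectrum itself. Positivity of variances then shows that the two factors come from two Nevanlinna functions. In finite models these are the Weyl functions of the two halves of a Jacobi matrix, and they can be chosen independently. This gives the complete list of solutions. The question is modeled on the characterization of Jacobians by soliton equations \cite{Sh}, although the methods are unrelated.

Throughout, the spectrum is real and ratios of spectral determinants have locally bounded moments. Factorization is required for all $N_f=N_b$, and we show that no fixed bound on this number would suffice. The setting covers all finite Hermitian random matrices as well as infinite spectra.

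Section \ref{sec:def} contains the definitions, and section \ref{sec:sol} states the classification. In section \ref{sec:univ} we determine what singles out the universal solutions at the hard edge and in the bulk. Concluding remarks are made in section \ref{sec:conc}. The three main theorems are proved in three appendices.

\section{Definitions of Spectral Determinants and Factorization}\label{sec:def}

Let $H_\pm$ be the open upper and lower half-planes and $\Omega=H_+\cup H_-$. A meromorphic function is called \emph{real} if it commutes with complex conjugation. A \emph{spectral determinant} is a random real entire function $F$ with only real zeros, such that the ratio
\[
R(x,y)=F(x)/F(y)
\]
satisfies
\begin{equation}\label{mom}
\av{|R(x,y)|^p}\ \text{is locally bounded on }\C\times\Omega\ \text{for every }p>0 .
\end{equation}
We identify functions that differ by a real constant factor, which may be random. The zeros, counted with multiplicity, form the spectrum. For $F(x)=\det(x-H)$, with $H$ any random Hermitian matrix of fixed size, condition (\ref{mom}) is automatic.

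The graded partition functions are
\[
Z_{k|k}(\bx|\by)=\Big\langle\prod_{i=1}^kR(x_i,y_i)\Big\rangle,\qquad Z_{0|0}=1,\qquad M(x,y)=Z_{1|1}(x|y).
\]
They are holomorphic on $\C^k\times\Omega^k$ and separately symmetric in $\bx$ and $\by$. If $x_i=y_j$, this pair cancels and $Z_{k|k}$ reduces to $Z_{k-1|k-1}$.

We say that $F$ \emph{factorizes} if, for every $k\ge0$ and all fixed \emph{spectators} $\bx\in\C^k$, $\by\in\Omega^k$, the function $Z(x,y)=Z_{k+1|k+1}(x,\bx|y,\by)$ satisfies
\begin{equation}\label{toda}
Z\,\partial_x\partial_yZ-\partial_xZ\,\partial_yZ=P(x)\,Q(y)
\end{equation}
for some functions $P$ and $Q$. These may depend on the spectators in any way.

For a Dirac operator with eigenvalues $\pm i\lambda_j$ we take the zeros of $F$ to be the $\lambda_j^2$. A mass $m$ then corresponds to $x=-m^2$, and (\ref{SVeq}) with $N_f=N_b$ is an instance of (\ref{toda}). In this case it is enough to know (\ref{toda}) for real masses. Indeed, Harnack's inequality extends (\ref{mom}) to the connected domain $y\notin[0,\infty)$, and the product form is preserved by analytic continuation.

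Let $\rho_k$ be the $k$-point correlation measure of the spectrum and $\rho=\rho_1$. The quenched resolvent is
\[
g(y)=\av{F'(y)/F(y)}=\partial_xM(x,y)\big|_{x=y}.
\]
The subharmonic function $\av{\log|R(y,i)|}$ has Riesz measure $\rho$. Hence $\rho(dt)=-\pi^{-1}\im g(t+i0)\,dt$ in the weak sense, and $\rho$ vanishes on an open interval exactly when $g$ continues holomorphically across it.

\begin{lemma}\label{lem:basic}
{\rm(a)} The functions $Z_{k|k}$ determine the law of $F$. It suffices to know them for arguments in a disc $D\subset\Omega$ and its mirror image.

{\rm(b)} If $F_\ell$ satisfy (\ref{mom}) uniformly in $\ell$, a subsequence converges in law to a spectral determinant. Along it all $Z_{k|k}$ converge, and all $\rho_k$ converge vaguely.
\end{lemma}

\begin{proof}
(a) The variables $R(\bar y,y)$ have modulus one, and their joint moments with their conjugates are values of the $Z_{k|k}$. This determines their joint law on a countable dense subset of $D$. Two functions with the same phases $R(\bar y,y)$ there have a quotient that is real-valued on $D$, hence constant. The same argument applies to random real meromorphic functions without zeros or poles in $D$.

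(b) Normalize $|F_\ell(i)|=1$. By subharmonicity, the supremum of $|F_\ell|$ on any disc has bounded moments. Montel's theorem gives tightness. Hurwitz's theorem shows that the limit has real zeros and that the zeros converge. By Jensen's formula, the number of zeros in a bounded set has bounded moments. The remaining claims follow from uniform integrability and Fatou's lemma.
\end{proof}

\section{The Solutions of the Graded Toda Lattice Equation}\label{sec:sol}

In this section we first describe the algebraic consequences of (\ref{toda}). We then construct a family of solutions and state that, up to a change of variable, there are no others.

\subsection{Factorization Implies a Determinant Formula}

The \emph{columns} of a kernel are the functions of its first argument obtained by fixing the second. Its \emph{rank} is the dimension of their span.

\begin{lemma}\label{lem:rank}
A spectral determinant factorizes if and only if every kernel $Z(x,y)$ in (\ref{toda}) has rank at most two on $\C\times\Omega$.
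\end{lemma}

\begin{theorem}\label{thm:det}
Let $F$ be a non-deterministic spectral determinant that factorizes. There is a nonconstant real meromorphic function $\xi$ on $\C$ such that, for every $k$,
\begin{equation}\label{det}
Z_{k|k}(\bx|\by)=\det\left[\frac{M(x_i,y_j)}{\xi(x_i)-\xi(y_j)}\right]\Big/\det\left[\frac1{\xi(x_i)-\xi(y_j)}\right].
\end{equation}
For $x,y\in\Omega$, the ratio $R(x,y)$ is deterministic if and only if $\xi(x)=\xi(y)$. This property fixes $\xi$ up to a M\"obius transformation.
\end{theorem}

Both statements are proved in Appendix \ref{app:A}. For $\xi(x)=x$, equation (\ref{det}) is the identity of \cite{FS}.

\subsection{A Solution for Each Pair of Nevanlinna Functions}

By a \emph{Nevanlinna function} we mean a holomorphic map $H_+\to H_+$, extended to $H_-$ by reflection. Our solutions depend on two independent pieces of data.
\begin{itemize}
\item The \emph{fermionic data} are real entire functions $A,B$ without common zeros, such that $r=A/B$ is a Nevanlinna function.
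\item The \emph{bosonic datum} is an arbitrary Nevanlinna function $n$.
\end{itemize}
With $b(y)=1/(A(y)+n(y)B(y))$ we define
\[
K_F(x,u)=\frac{A(x)B(u)-B(x)A(u)}{x-u},\qquad
K_B(y,v)=b(y)\,b(v)\,\frac{n(y)-n(v)}{y-v}.
\]
Since $r$ has simple poles and $r'>0$ between them, $K_F(t,t)>0$ for all real $t$.

\begin{theorem}\label{thm:ex}
For all such data there is a spectral determinant $G=G_{A,B,n}$, unique in law, that satisfies (\ref{det}) with $\xi(x)=x$ and
\begin{equation}\label{M}
M(x,y)=\frac{A(x)+n(y)B(x)}{A(y)+n(y)B(y)} .
\end{equation}
It factorizes. Its resolvent and its covariances are
\begin{align}
g&=\frac{B'}{B}+\frac{r'}{r+n},\label{res}\\
Z_{2|2}(x,u|y,v)-M(x,y)M(u,v)&=(x-y)(u-v)\,K_F(x,u)\,K_B(y,v).\label{cov}
\end{align}
Its zeros form a determinantal process with
\begin{equation}\label{corr}
\rho_k(dt_1,\dots,dt_k)=\frac{\det[K_F(t_i,t_j)]}{\prod_iK_F(t_i,t_i)}\,\prod_i\rho(dt_i).
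\end{equation}
Every $G_{A,B,n}$ is a limit of characteristic polynomials of $\beta=2$ orthogonal polynomial ensembles, multiplied by deterministic functions.
\end{theorem}

The proof is in Appendix \ref{app:B}. The columns of (\ref{M}) span the same space as $A$ and $B$. Hence $G$ determines its data up to a real change of basis in this space with positive determinant. Such a change acts on $r$ and $-n$ by the same M\"obius transformation.

Differentiating (\ref{cov}) at $x=y$, $u=v$ shows that the covariance of $G'/G$ at $y$ and $v$ is $K_F(y,v)K_B(y,v)$. This is the factorized susceptibility of \cite{SV1,SV}, with $K_F$ in the role of $Z_2$ and $K_B$ in the role of $Z_{-2}$. Equation (\ref{corr}) separates their contributions. The correlations divided by the densities depend on the fermionic factor alone. The bosonic datum enters only through the density.

\subsection{The General Solution}

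\begin{theorem}\label{thm:class}
Let $F$ be a spectral determinant whose spectrum is not deterministic. Then $F$ factorizes if and only if
\begin{equation}\label{class}
F(x)=f(x)\;G_{A,B,n}\big(\xi(x)\big)\qquad\text{in law},
\end{equation}
for some data $(A,B,n)$ and deterministic real meromorphic functions $f$ and $\xi$, with $\xi$ nonconstant. The representation can be chosen so that at least one of the following holds:
\begin{itemize}
\item[\rm(i)] $\xi(x)=x$ and $f$ is entire;
\item[\rm(ii)] $\xi(x)=(x-c)^2$ for some real $c$, and $f$ is entire;
\item[\rm(iii)] $G_{A,B,n}$ is a random polynomial of bounded degree.
\end{itemize}
\end{theorem}

This is proved in Appendix \ref{app:C}. Case (i) is the unitary class. In case (ii) the random eigenvalues are symmetric about $c$, as in the chiral unitary class, although no symmetry was assumed. In both cases the zeros of $f$ are fixed eigenvalues, such as topological zero modes. In case (iii) a finite ensemble is copied by the map $\xi$.

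The number of spectators in the hypothesis cannot be bounded. To see this, take the $N$-point ensemble $\Delta(t)^2\prod_i w(t_i)\,dt_i$, where $\Delta$ is the Vandermonde determinant, $w$ is continuous with compact support, and $N\ge2$. Let $\pi_j$ be the orthogonal polynomials. Multiply the density by
\[
1+\epsilon\det[\pi_{N+j-1}(t_i)]/\Delta(t)
\]
with $\epsilon$ small. The change in $Z_{k|k}$ is proportional to the determinant of the $N\times N$ matrix
\[
\int\pi_{N+j-1}(t)\,t^{l-1}\prod_{i=1}^k\frac{x_i-t}{y_i-t}\;w(t)\,dt .
\]
For $k<N$ this matrix annihilates the coefficient vector of $\prod_i(y_i-t)$. The perturbed ensemble therefore satisfies (\ref{toda}) with up to $N-2$ spectator pairs. If it factorized, Theorem \ref{thm:det} would apply with $\xi(x)=x$, and Lemma \ref{lem:basic} would give it the unperturbed law.

\section{Selection of the Universal Solutions}\label{sec:univ}

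We now ask what distinguishes the familiar microscopic limits among the solutions.

\subsection{The Hard Edge}

Take $A(x)=\sqrt x\,J_1(\sqrt x)$ and $B(x)=J_0(\sqrt x)$. At $x=-m^2$ these are $-mI_1(m)$ and $I_0(m)$. Then $K_F$ is proportional to the two-flavor partition function of the $\epsilon$-regime at zero topological charge \cite{LS}. We keep this fermionic factor fixed and vary $n$. In terms of masses, put
\[
\kappa(m)=-n(-m^2),\qquad Z_1=I_0,\qquad Z_{-1}=\frac1{\kappa I_0+mI_1}.
\]
Thus $Z_{-1}$ is the coefficient of $\delta_mZ_1$ in $Z_{1|1}$. The resolvent $\Sigma(m)=-2m\,g(-m^2)$ is
\begin{equation}\label{Sigma}
\Sigma(m)=\frac{\kappa I_1+mI_0}{\kappa I_0+mI_1}.
\end{equation}

\begin{corollary}
For these fermionic data the following statements hold.

{\rm(a)} The spectrum of $G_{A,B,n}$ lies in $[0,\infty)$ if and only if $n$ continues holomorphically across the negative axis and $\kappa>0$ there. In that case
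\[
I_1(m)/I_0(m)<\Sigma(m)<I_0(m)/I_1(m)\qquad(m>0),
\]
and at each $m$ every intermediate value occurs.

{\rm(b)} Exactly one of the spectra in {\rm(a)} satisfies the quenched one-flavor equation of \cite{SV},
\begin{equation}\label{one}
\delta_m(m\Sigma)=2m^2Z_1Z_{-1}.
\end{equation}
It is the microscopic chUE spectrum.
\end{corollary}

\begin{proof}
(a) On the negative axis $B>0$ and $r'>0$. By (\ref{res}), this axis is free of spectrum exactly when the Nevanlinna function $h=-1/(r+n)$ continues holomorphically across it. This is the case if $n$ is holomorphic and negative there, because $r<0$.

Conversely, suppose that $h$ continues. It is strictly increasing, so $n$ is meromorphic on the negative axis with at most one pole. Near $-\infty$ the function $n$ is increasing, hence bounded above, while $r\to-\infty$. So $h(-\infty)=0$ and $h>0$ on the whole half-line. Thus $n$ is finite and $n<-r$. Since $n$ is strictly increasing and $r(0)=0$, we get $n<0$.

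The right side of (\ref{Sigma}) is monotone in $\kappa$, which gives the bounds. The choices $\kappa=cm$ with $c>0$ give all intermediate values.

(b) Let $q=m^2(I_0^2-I_1^2)>0$. We have
\[
m\Sigma=\frac{mI_1}{I_0}+q\,\frac{Z_{-1}}{I_0},\qquad
\delta_m\frac{mI_1}{I_0}=\frac q{I_0^2},\qquad \delta_mq=2m^2I_0^2 .
\]
Hence (\ref{one}) is equivalent to $\delta_m(Z_{-1}/I_0)=-1/I_0^2$, that is, to $Z_{-1}=K_0+cI_0$. The inequalities $0<Z_{-1}<1/(mI_1)$ force $c=0$, so $\kappa=mK_1/K_0$.

This choice is admissible. For $\operatorname{Re}m>0$ and $u(t)=K_0(mt)$, integration by parts gives
\[
mK_1(m)\overline{K_0(m)}=\int_1^\infty\big(|u'|^2+m^2|u|^2\big)\,t\,dt ,
\]
so $n$ is a Nevanlinna function. Now $\Sigma=m(I_0K_0+I_1K_1)$ is the chUE resolvent, with density $\rho(dt)=\frac12K_F(t,t)\,dt$. By (\ref{corr}) the spectrum is determinantal with the Bessel kernel $\frac12K_F$.
\end{proof}

For example, $\kappa=m$ gives $\Sigma\equiv1$. This Dirac spectrum factorizes, has the same fermionic factor as the chUE, and has an exactly flat density.

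\subsection{The Bulk}

The same freedom exists in the bulk. For $A=\sin x$ and $B=\cos x$, the choice $n=i$ on $H_+$ gives the sine process. The choice $n=\tan y$ gives the lattice process of the alternative hypothesis \cite{LR}. Translation invariance fixes the form of both the fermionic and the bosonic data.

\begin{corollary}\label{cor:bulk}
Let $F$ be a factorizing spectral determinant such that $F(\cdot+t)$ has the law of $F$ for all real $t$. Suppose that the spectrum is not almost surely empty. Then, up to a rescaling, it is either the sine process or the spectrum of an $N\times N$ circular unitary ensemble, $N\ge1$, repeated periodically.
\end{corollary}

\begin{proof}
The spectrum is not deterministic. By Theorem \ref{thm:det}, $\xi(\cdot+t)$ is a M\"obius transform of $\xi$. So the Schwarzian derivative of $\xi$ is a real constant, and we may take $\xi=x$, $\xi=\tan\sigma x$ or $\xi=e^{\sigma x}$ with $\sigma>0$. The last case is excluded by Step 1 of Appendix \ref{app:C}. In the other two, $\xi$ maps $H_+$ into $H_+$.

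By Step 2 of that appendix,
\[
M(x,y)=\frac{a_1(x)+\tilde n(y)a_2(x)}{a_1(y)+\tilde n(y)a_2(y)},\qquad \frac{a_1}{a_2}=r\circ\xi,\qquad \tilde n=n\circ\xi ,
\]
where $a_1,a_2$ is any suitably oriented real basis of the span of the columns. Both $a_1/a_2$ and $\tilde n$ map $H_+$ into $H_+$. The span is translation invariant, so it is the solution space of a real second order equation with constant coefficients. There are three cases.

Two real exponentials are impossible, since their ratio takes real values in $H_+$.

For $(a_1,a_2)=e^{\gamma x}(x,1)$ we get $M=e^{\gamma(x-y)}[1+(x-y)/(y+\tilde n)]$. Invariance makes $y+\tilde n(y)$ constant on $H_+$, which contradicts $\im\tilde n>0$.

There remains $(a_1,a_2)=e^{\gamma x}(\sin\omega x,\cos\omega x)$ with $\omega>0$. Then
\[
M=e^{\gamma(x-y)}\big[\cos\omega(x-y)+c\sin\omega(x-y)\big],\qquad
\frac{c+i}{c-i}=e^{2i\omega y}\,\frac{1+i\tilde n}{1-i\tilde n}.
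\]
Invariance makes $c$ constant on $H_+$. The last expression tends to zero as $\im y\to\infty$, so $c=-i$ and $\tilde n=i$. Hence $g=\gamma-i\omega$ on $H_+$, and the density is $\omega/\pi$.

If $\xi=x$, then (\ref{class}) and (\ref{corr}) give the sine process. If $\xi=\tan\sigma x$, then $\tan\omega x$ is a function of $\tan\sigma x$, so $\omega=N\sigma$ with $N$ an integer. In (\ref{class}) we have $f=e^{\gamma x}\cos^N\sigma x$, and the spectrum is periodic. By invariance it almost surely avoids the poles of $\xi$. On one period, (\ref{corr}) gives the kernel $(\sigma/\pi)\sin N\sigma(x-u)/\sin\sigma(x-u)$ of the circular ensemble.
\end{proof}

This also gives a criterion for universality. Suppose that $F_\ell$ satisfy (\ref{mom}) uniformly, and that the $3\times3$ minors of all their kernels $Z(x,y)$ tend to zero. By Lemmas \ref{lem:basic} and \ref{lem:rank}, every limit point factorizes. If it is translation invariant and its spectrum is not periodic, that spectrum is a sine process.

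\section{Conclusion}\label{sec:conc}

We have classified the non-deterministic real spectra that satisfy the moment condition (\ref{mom}) and factorize for all numbers of spectators. Factorization alone implies the determinant formula for ratios, and with it $\beta=2$ determinantal statistics in a suitable coordinate. For infinitely many degrees of freedom this coordinate is linear or quadratic.

The classification also locates the information carried by bosons. The fermionic and bosonic data are independent. The fermionic factor fixes the correlations divided by the densities, but leaves an arbitrary Nevanlinna function in the resolvent. At the hard edge, with the fermionic factor of the $\epsilon$-regime, the quenched one-flavor equation removes this freedom. In the bulk, translation invariance does.

Several questions remain. First, we have not shown that the QCD Dirac operator factorizes, and an argument for (\ref{toda}) that avoids random matrices would be of interest. Second, one can replace rank two in Lemma \ref{lem:rank} by any finite rank. This admits mixtures and superpositions, and we do not know the full list. Third, our positivity argument needs a real spectrum and does not apply at nonzero chemical potential. Finally, it would be useful to bound the distance to a solution in terms of finitely many of the minors.

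\appendix

\section{Derivation of the determinant formula}\label{app:A}

In this appendix we prove Lemma \ref{lem:rank} and Theorem \ref{thm:det}. For deterministic $F$ all ranks are at most one, so we assume that $F$ is not deterministic. By the proof of Lemma \ref{lem:basic}(a), there is $y_0\in H_+$ such that the phase $R(\bar y_0,y_0)$ is not deterministic. Therefore
\begin{equation}\label{minor}
M(y_0,y_0)M(\bar y_0,\bar y_0)-M(y_0,\bar y_0)M(\bar y_0,y_0)=1-|M(\bar y_0,y_0)|^2>0 .
\end{equation}
A bound on a rank is the vanishing of minors, so it is preserved by limits and by analytic continuation.

\paragraph{Step 1: proof of Lemma \ref{lem:rank}.}
If $Z$ is a sum of two products, the left side $T$ of (\ref{toda}) is a product of two Wronskians.

Conversely, assume (\ref{toda}) and restrict $y$ to one half-plane. If $T\equiv0$, then $Z$ is zero or $\partial_x\partial_y\log Z=0$, and the rank is at most one. Otherwise Sylvester's identity gives
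\[
Z\det[\partial_x^i\partial_y^jZ]_{0\le i,j\le2}=T\,\partial_x\partial_yT-\partial_xT\,\partial_yT=0 .
\]
Near a point with $T\neq0$ there are therefore holomorphic $\alpha,\gamma$ with
\[
\partial_y^j\partial_x^2Z=\alpha\,\partial_y^jZ+\gamma\,\partial_y^j\partial_xZ,\qquad j=0,1,2 .
\]
Differentiating the equations for $j=0,1$ in $y$ gives a homogeneous linear system for $\partial_y\alpha,\partial_y\gamma$ with determinant $T$. So $\alpha$ and $\gamma$ do not depend on $y$, and all columns solve one second order equation. The rank is thus at most two on each half-plane.

To join the half-planes, take $k\ge2$ with $y_1\in H_+$ and $y_2\in H_-$. For $j=1,2$ let $c_j(x)=Z_{k|k}(x,\bx\setminus x_j|\by)$. If $x_1,x_2,y$ lie in the same half-plane, then $c_j=Z(\cdot,x_j)$, so $c_1,c_2,Z(\cdot,y)$ are linearly dependent. By analyticity this holds for all $x_1,x_2\in\C$ and $y\in\Omega$.

At $\bx=\by$ we have $c_j=M(\cdot,y_j)$. By (\ref{minor}), $c_1$ and $c_2$ are therefore independent for a dense set of such spectators. For those, they span all columns. Continuity gives rank at most two whenever $y_1\in H_+$ and $y_2\in H_-$. Any other set of spectators is brought to this form by adding two canceling pairs.

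\paragraph{Step 2: two flavors.}
By Step 1 and (\ref{minor}), $M$ has rank exactly two:
\[
M(x,y)=a_1(x)b_1(y)+a_2(x)b_2(y).
\]
Since $\overline{M(x,y)}=M(\bar x,\bar y)$, we can take the $a_i$ real entire, and then $b_i(\bar y)=\overline{b_i(y)}$. Since $M(y,y)=1$, the vectors $(a_1,a_2)$ and $(b_1,b_2)$ do not vanish on $\Omega$. Put
\[
W_a(x,u)=a_1(x)a_2(u)-a_2(x)a_1(u),\qquad W_b(y,v)=b_1(y)b_2(v)-b_2(y)b_1(v).
\]
The covariance $C(x,y;u,v)=Z_{2|2}(x,u|y,v)-M(x,y)M(u,v)$ is symmetric under exchange of its two pairs and vanishes at $x=y$. The symmetry of $Z_{2|2}$ in $x,u$ gives
\begin{equation}\label{swap}
C(u,y;x,v)-C(x,y;u,v)=W_a(x,u)W_b(y,v).
\end{equation}

Fix $y,u\in\Omega$ and regard $Z_{2|2}(x,u|y,v)$ as a kernel in $(x,v)$. Its entry at $(y,u)$ is $1$. The column through this entry is $M(x,y)$ and the row is $M(u,v)$. So $C$ is the Schur complement of this entry, and it has rank at most one in $(x,v)$. By continuity this holds for all $u\in\C$. By symmetry $C$ also has rank at most one in $(u,y)$.

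Writing $\xi_x=\xi(x)$, we claim that for some nonconstant meromorphic $\xi$
\begin{equation}\label{C}
C(x,y;u,v)=-\chi\,W_a(x,u)W_b(y,v),\qquad
\chi=\frac{(\xi_x-\xi_y)(\xi_u-\xi_v)}{(\xi_x-\xi_u)(\xi_y-\xi_v)} .
\end{equation}

First let $y\in H_+$ and $v\in H_-$. By (\ref{minor}), $C\neq0$ at $(x_0,y_0;u_0,v_0)=(\bar y_0,y_0;y_0,\bar y_0)$. Near this point $\partial_x\partial_v\log C=\partial_u\partial_y\log C=0$. Each term in the Taylor series of $\log C$ therefore depends only on one of the pairs $(x,y)$, $(u,v)$, $(x,u)$, $(y,v)$. Put
\[
E(x,y)=C(x,y;u_0,v_0),\qquad \tilde E(u,v)=C(x_0,y_0;u,v).
\]
Then $C/(E\tilde E)$ is locally a function of $(x,u)$ times a function of $(y,v)$. By analytic continuation,
\begin{equation}\label{four}
C=E(x,y)\,\tilde E(u,v)\,S(x,u)\,\tilde S(y,v)
\end{equation}
on $\C\times H_+\times\C\times H_-$, with nonzero meromorphic $S$ and $\tilde S$. Equation (\ref{swap}) becomes
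\begin{equation}\label{three}
S(u,x)E(u,y)\tilde E(x,v)-S(x,u)E(x,y)\tilde E(u,v)=W_a(x,u)\,\frac{W_b(y,v)}{\tilde S(y,v)} .
\end{equation}

The kernels $E$ and $\tilde E$ are nonzero and vanish on the diagonal, so each has rank at least two. For generic $(x,u)$, the left side of (\ref{three}) is therefore a kernel of rank two in $(y,v)$. Its columns span the same space as $E(x,\cdot)$ and $E(u,\cdot)$. The right side shows that this space does not depend on $(x,u)$. Hence $E$ has rank exactly two, and in the same way so does $\tilde E$.

Write $E=p_1(x)q_1(y)+p_2(x)q_2(y)$ with $p_1,p_2$ entire and independent, and put $\xi=p_1/p_2$. From $E(y,y)=0$ we get $q_2=-\xi q_1$. Treating $\tilde E$ likewise, we obtain
\[
E=p(x)q(y)(\xi_x-\xi_y),\qquad \tilde E=\tilde p(u)\tilde q(v)(\zeta_u-\zeta_v),
\]
where $\xi$ and $\zeta$ are nonconstant and meromorphic on $\C$. Define
\begin{align*}
\tau(x,u)&=-S(x,u)\,p(x)\,\tilde p(u)/W_a(x,u),\\
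L(s,t)&=\tau(u,x)(\xi_u-s)(\zeta_x-t)+\tau(x,u)(\xi_x-s)(\zeta_u-t).
\end{align*}
Equation (\ref{three}) states that
\begin{equation}\label{L}
L(\xi_y,\zeta_v)=\frac{W_b(y,v)}{\tilde S(y,v)\,q(y)\,\tilde q(v)} .
\end{equation}
So the polynomial $L$ does not depend on $(x,u)$. It has degree one in each variable and rank two, so its zero set is the graph of a M\"obius transformation.

By its definition, $L(\xi_x,\zeta_x)=0$. Hence $\zeta$ is a M\"obius transform of $\xi$. A M\"obius change of $\zeta$ can be absorbed in $\tilde p$ and $\tilde q$, so we may take $\zeta=\xi$. Then $L(s,s)=0$, which means $L=c\,(s-t)$ with $c\ne0$. Putting $s=\xi_u$ in the definition of $L$ gives $\tau(x,u)=c/(\xi_x-\xi_u)$. Inserting this and (\ref{L}) in (\ref{four}) proves (\ref{C}) for $y\in H_+$, $v\in H_-$.

Now fix generic $y\in H_+$ and $u$. The rank in $(x,v)$ is one on all of $\C\times\Omega$. So for $v\in H_+$ too, $C$ is a multiple of $(\xi_x-\xi_y)W_a(x,u)/(\xi_x-\xi_u)$ as a function of $x$. At $x=v$ we have $\chi=1$, and (\ref{swap}) gives $C=-W_aW_b$. This fixes the multiple for generic $v$, and proves (\ref{C}) for $y\in H_+$, $v\in\Omega$. The case $y\in H_-$, $v\in H_+$ follows by symmetry. The case $y,v\in H_-$ follows by repeating the argument.

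\paragraph{Step 3: the meaning of $\xi$.}
Let $x,y\in\Omega$. The variance of $R(x,y)$ is $C(x,y;\bar x,\bar y)$, so $R(x,y)$ is deterministic if and only if $C(x,y;\cdot,\cdot)\equiv0$. Neither $W_a(x,\cdot)$ nor $W_b(y,\cdot)$ vanishes identically. By (\ref{C}) the condition is therefore $\xi_x=\xi_y$.

We need the following fact.

\begin{lemma}\label{lem:fib}
Let $h$ be meromorphic on $\C$, and suppose that $h(x)=h(y)$ whenever $x,y\in\Omega$ and $\xi_x=\xi_y$. Then $h=\phi\circ\xi$ with $\phi$ meromorphic on $\xi(\C)$. If $h$ and $\xi$ have the same fibers in $\Omega$, then $\phi$ is a M\"obius transformation.
\end{lemma}

\begin{proof}
The map $\xi$ is open and $\xi(\R)$ has zero area. So any pair in $\C^2$ with $\xi_x=\xi_y$ is a limit of such pairs in $\Omega^2$. Hence $h$ is constant on all fibers and $\phi$ is well defined. It is continuous because $\xi$ is open, and meromorphic by the removable singularity theorem. In the second case $\phi$ is injective. By Picard's theorem its domain omits at most two points of the sphere, and an injective function has no essential singularity there.
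\end{proof}

This proves the uniqueness of $\xi$. The function $\overline{\xi(\bar x)}$ has the same fibers in $\Omega$ as $\xi$. Hence $\xi(\bar x)=\iota(\xi(x))$ for an anticonformal involution $\iota$ of the sphere. Since $\iota$ fixes $\xi(\R)$, it is the reflection in a circle. Mapping this circle to the real line makes $\xi$ real, and does not change $\chi$.

\paragraph{Step 4: any number of flavors.}
Reweight the law of $F$ by $\prod_i|R(x_i,y_i)|^2$, with $x_i,y_i\in H_+$. The new law satisfies (\ref{mom}) and factorizes. It is equivalent to the old law, so it has the same deterministic ratios and the same $\chi$. Equation (\ref{C}) for the new law reads
\begin{equation}\label{fay}
Z\cdot Z(x,u|y,v)=(1-\chi)\,Z(x|y)Z(u|v)+\chi\,Z(x|v)Z(u|y),
\end{equation}
where every factor carries the spectators $(x_i,\bar x_i|y_i,\bar y_i)$.

A holomorphic identity that holds for conjugate arguments also holds when they vary independently in their half-planes, and it extends to all fermionic arguments. Canceling pairs then gives (\ref{fay}) for arbitrary spectators.

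Let $D=Z_{k|k}\det[1/(\xi_{x_i}-\xi_{y_j})]$. By Cauchy's product formula for this determinant, (\ref{fay}) is equivalent to
\[
D\cdot D(x,u|y,v)=D(x|y)D(u|v)-D(x|v)D(u|y).
\]
By Sylvester's identity, $\det[M(x_i,y_j)/(\xi_{x_i}-\xi_{y_j})]$ obeys the same recursion. The two agree for $k=0,1$. Moreover, $D$ does not vanish identically on any component, because $Z_{k|k}(\by|\by)=1$. Induction on $k$ proves (\ref{det}). \qed

\section{Construction of the solutions}\label{app:B}

Here we prove Theorem \ref{thm:ex}. We use the following known results \cite{FS,BDS,BS}; see also \cite[Theorem 3.1 and Proposition 2.2]{BOS}. Let $\mu$ be a positive measure on $\R$ with finite support of more than $N$ points. Let $\pi_j$ be its monic orthogonal polynomials and $h_j(y)=\int\pi_j(t)\mu(dt)/(y-t)$. In the ensemble proportional to $\Delta(t)^2\prod_{i=1}^N\mu(dt_i)$, the polynomial $p(x)=\prod_i(x-t_i)$ satisfies (\ref{det}) with $\xi(x)=x$, and
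\begin{equation}\label{OP}
\av{p(x)/p(y)}=\big[\pi_N(x)h_{N-1}(y)-\pi_{N-1}(x)h_N(y)\big]\big/\|\pi_{N-1}\|^2 .
\end{equation}
Its zeros are determinantal with the Christoffel--Darboux kernel.

Conjugate pairs of nonreal spectators multiply $\mu$ by a positive function. By (\ref{OP}) the rank is at most two for such spectators, and hence for all spectators, as in Step 4 above. So $p$ factorizes.

\paragraph{Finite approximations.}
The meromorphic Nevanlinna function $r$ has the expansion
\[
r(x)=\alpha x+\alpha'+\sum_jc_j\Big(\frac1{t_j-x}-\frac{t_j}{1+t_j^2}\Big),\qquad\alpha\ge0,\quad c_j>0,
\]
where the $t_j$ are the zeros of $B$. Define $r_\ell$ by keeping the terms with $|t_j|\le\ell$ and replacing $\alpha$ by $\alpha_\ell=\alpha+1/\ell$. Then $r_\ell B\to A$ locally uniformly on $\C$.

Next, $n$ is a locally uniform limit on $\Omega$ of nonempty finite sums $n_\ell(y)=\sum_j w_j/(s_j-y)$ with $w_j>0$ and $s_j\in\R$. Indeed, the measure in its integral representation can be discretized. The constant and linear terms are the limits of $cs/(s-y)$ with $cs>0$, and of $cs^2y/(s^2-y^2)$ with $c>0$, as $|s|\to\infty$.

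Euclid's algorithm gives finite continued fractions with real $d_j$ and $e_j>0$:
\[
\frac{r_\ell(x)}{\alpha_\ell}=x-d_N-\cfrac{e_{N-1}^2}{x-d_{N-1}-\cdots},\qquad
\frac{n_\ell(y)}{\alpha_\ell}=-\cfrac{e_N^2}{y-d_{N+1}-\cfrac{e_{N+1}^2}{y-d_{N+2}-\cdots}} .
\]
The first ends with $d_1$, and the second with $d_{N'}$ for some $N'>N$. Form the Jacobi matrix with diagonal $d_1,\dots,d_{N'}$ and off-diagonal entries $e_j$. Let $\mu$ be its spectral measure at the first basis vector. Then
\[
\pi_{j+1}(x)=(x-d_{j+1})\pi_j(x)-e_j^2\pi_{j-1}(x).
\]
The $h_j$ obey the same recursion for $j\ge1$, with $h_{N'}=0$. Consequently
\[
\pi_N/\pi_{N-1}=r_\ell/\alpha_\ell,\qquad -h_N/h_{N-1}=n_\ell/\alpha_\ell .
\]
The zeros of $\pi_{N-1}$ are the $t_j$ with $|t_j|\le\ell$. So $G_\ell=pB/\pi_{N-1}$ is a spectral determinant. It factorizes and satisfies (\ref{det}) with $\xi(x)=x$. By (\ref{OP}) and $M_\ell(y,y)=1$,
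\[
M_\ell(x,y)=\frac{B(x)\,[r_\ell(x)+n_\ell(y)]}{B(y)\,[r_\ell(y)+n_\ell(y)]},
\]
which converges to (\ref{M}) locally uniformly on $\C\times\Omega$.

\paragraph{The limit.}
By (\ref{det}), $\Delta(\bx)\Delta(\by)Z_{k|k}$ is a fixed polynomial in the arguments and the values $M_\ell(x_i,y_j)$. So it converges locally uniformly. By Cauchy's integral formula on tori with distinct radii, $Z_{k|k}$ converges locally uniformly as well.

The even moments of $|R|$ are values of the $Z_{k|k}$, so (\ref{mom}) holds uniformly. Lemma \ref{lem:basic} gives a limit $G$ satisfying (\ref{det}) and (\ref{M}), and shows that it is unique. The rank bound passes to the limit, so $G$ factorizes. Equation (\ref{res}) follows from (\ref{M}), and (\ref{cov}) is the case $k=2$ of (\ref{det}).

In $(-\ell,\ell)$ the zeros of $G_\ell$ are those of $p$. The ratio in (\ref{corr}) is unchanged when the kernel is multiplied by a constant or by $\phi(x)\phi(u)$. By the Christoffel--Darboux formula, (\ref{corr}) therefore holds there for $G_\ell$, with $K_F$ built from $r_\ell B$ and $B$. These kernels converge locally uniformly, and the limit is positive on the diagonal. By Lemma \ref{lem:basic}(b), (\ref{corr}) holds for $G$. \qed

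\section{Completeness of the list}\label{app:C}

Finally we prove Theorem \ref{thm:class}. Suppose first that (\ref{class}) holds. On the dense set where $f$ is finite and nonzero and the values of $\xi$ are nonreal, the partition functions of $F$ are those of $G$ at the values of $\xi$, multiplied by ratios of $f$. So the rank is at most two, and $F$ factorizes.

Conversely, let $F$ factorize. Take $\xi$, $a_i$ and $b_i$ from Appendix \ref{app:A}, with $\xi$ real. The set $X=\xi(\C)$ omits at most two points of the sphere.

\paragraph{Step 1: at most one point of $\R\cup\{\infty\}$ is omitted.}
Otherwise a real M\"obius transformation gives $\xi=e^h$ with $h$ real entire and nonconstant. For any $x$, Picard's theorem shows that $h$ takes some nonreal value $h(x)+2\pi ik$, necessarily at a point of $\Omega$. So $\xi(\Omega)=X$.

Let $\tilde F$ be an independent copy of $F$. Apply Theorem \ref{thm:det} to a countable dense set of pairs in $\Omega^2$ with $\xi_x=\xi_y$. It shows that $F/\tilde F$ is almost surely constant on the fibers in $\Omega$. By Lemma \ref{lem:fib}, $F/\tilde F=\phi\circ\xi$, and $\phi$ has no zeros or poles on $\xi(\Omega)=X$. Thus two independent copies have the same spectrum, which is then deterministic. This contradicts the hypothesis.

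If one point of $\R\cup\{\infty\}$ is omitted, we move it to $\infty$.

\paragraph{Step 2: the two Nevanlinna functions.}
Let $\xi_x$ and $\xi_y$ be finite, nonreal and distinct. Then $x,y\in\Omega$, and $R(x,y)$ has positive variance. By (\ref{C}) this variance is
\[
|\xi_x-\xi_y|^2\;\frac{\im\big(a_1(x)\overline{a_2(x)}\big)}{\im\xi_x}\;\frac{\im\big(b_2(y)\overline{b_1(y)}\big)}{\im\xi_y}.
\]
So the two fractions never vanish and have one common sign. Changing the signs of $a_2$ and $b_2$ if necessary, we make them positive.

If $x,x'\in\Omega$ and $\xi_x=\xi_{x'}$, then $R(x,x')$ is a constant $c$. It follows that $M(x,\cdot)=cM(x',\cdot)$ and $M(\cdot,x')=cM(\cdot,x)$. Hence $a_1/a_2$ and $b_2/b_1$ are constant on the fibers in $\Omega$, and
\[
a_1/a_2=r\circ\xi,\qquad b_2/b_1=n\circ\xi .
\]
Here $r$ is real and meromorphic on $X$ by Lemma \ref{lem:fib}, and $n$ is meromorphic on $\xi(\Omega)\supset X\cap H_+$. By the positivity just shown, both map $X\cap H_+$ into $H_+$. Omitted points in $H_\pm$ are therefore removable singularities, and $r$ and $n$ are Nevanlinna functions.

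By Step 1, $r$ is meromorphic on $\C$. If $\infty\in X$, it is meromorphic on the sphere and hence rational. Write $r=A/B$ with real entire $A,B$ without common zeros, chosen to be polynomials if $r$ is rational.

\paragraph{Step 3: the representation.}
Let $G=G_{A,B,n}$. If $r$ is rational of degree $N$, then (\ref{M}) and (\ref{cov}) give $\av{|G(x)/G(i)|^2}=O(|x|^{2N})$. By Parseval's identity on large circles, $G$ is then a polynomial of degree at most $N$. If $r$ is not rational, $\xi$ is entire. In both cases $G\circ\xi$ is meromorphic.

Put $f=a_2/(B\circ\xi)=a_1/(A\circ\xi)$. This function is entire whenever $\xi$ is. Using $M(y,y)=1$, we find for nonreal $\xi_y$ that
\[
M(x,y)=\frac{a_1(x)+n(\xi_y)a_2(x)}{a_1(y)+n(\xi_y)a_2(y)}
=\frac{f(x)}{f(y)}\av{\frac{G(\xi_x)}{G(\xi_y)}} .
\]
Choose a disc on which $\xi$ is finite and nonreal. There $f$ has no zeros or poles. By (\ref{det}), applied to $F$ and to $G$, the functions $F$ and $f\cdot G\circ\xi$ have the same $Z_{k|k}$ on this disc and its mirror image. Lemma \ref{lem:basic}(a) gives (\ref{class}). If $r$ is rational, we are in case (iii).

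\paragraph{Step 4: infinitely many degrees of freedom.}
Let $r$ be transcendental, so that it has infinitely many poles. We claim that the density $\rho$ of $G$ has unbounded support.

Otherwise $g$ continues holomorphically across a half-line containing infinitely many poles of $r$. By (\ref{res}), $r+n$ continues across it as a real meromorphic function. Every pole of $r$ is a pole of $r+n$, since $\im(r+n)>\im r$ on $H_+$. Between two consecutive poles, $r+n$ increases from $-\infty$ to $+\infty$ and so has a zero. At this zero $B\ne0$ and $r'>0$, so $g$ has a pole. This is a contradiction.

The functions $f$ and $\xi$ are entire and $F$ has no zeros in $\Omega$. So the zeros of $G$ avoid the open set $\xi(\Omega)$, and so does the support of $\rho$. Thus there is an unbounded sequence $s_j$ such that all solutions of $\xi(x)=s_j$ are real.

Edrei's theorem \cite{E} states that an entire function with this property is a polynomial of degree at most two. Hence $\xi$ is a real affine function of $x$ or of $(x-c)^2$. Repeating Steps 2 and 3 with $x$ or $(x-c)^2$ in place of $\xi$ gives case (i) or (ii). \qed

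\end{document}
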